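\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ab}{\bar\alpha}

\begin{document}
\title{The Value of Outages in Open Access Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectrum that is shared with an incumbent is sometimes unavailable, and this is normally counted as a cost. We ask how much of the welfare lost to overuse of an open access band can be recovered by making the band \emph{less} reliable. We use the Cournot model of Berry, Honig, Nguyen, Subramanian and Vohra, in which each Service Provider (SP) moves its traffic to its own band during an outage. Inverse demand is concave, latencies are convex and vanish at zero load, and all are differentiable. If the band is always available, equilibrium welfare can be an arbitrarily small fraction of the optimum. If it is available with probability $\alpha<1$, the price of anarchy is exactly $1+1/\sqrt{1-\alpha}$. A regulator who knows the market and can only add random outages can always secure a fraction $(\sqrt{17}-1)/8\approx0.39$ of the original optimum, and $1/2$ if all bands use the same technology. With linear demand and latency, $N\ge2$ SPs and an otherwise reliable band, the fraction is $\min\{3/4,\,N/(2N-2)\}$. None of these constants can be improved. In the linear case, half of the optimum is secured by setting the outage probability to half the proprietary share of the total bandwidth.
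\end{abstract}

\section{Introduction}

Commercial users are increasingly admitted to bands that have a high-priority incumbent, as in the 3.5 GHz band in the US. If such a band is offered as open access, it has two apparent defects. It is overused, because no Service Provider (SP) pays for the congestion it imposes on the others. It is also intermittent, because the incumbent can reclaim it at any time.

This paper asks how far the second defect can cure the first. Suppose that a regulator cannot charge for the band, ration it, or exclude any SP. All it can do is declare the band unavailable at random, as if the incumbent were active. How reliable should the band be, and what fraction of the optimal welfare can be guaranteed?

We work in the model of Berry et al.\ \cite{BHNSV}. The SPs compete in quantities for congestion-sensitive customers. Each has a proprietary band, and all can use an open band that is available with probability $\alpha$. During an outage each SP must carry all of its customers on its own band. This fallback rule drives our results, because an SP takes full account of the congestion on its own band. The risk of an outage therefore raises its marginal cost by more than its average cost. It acts as a toll, of which one part is wasted as delay and the rest stays with the SP.

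We begin with linear demand and latency. With many symmetric SPs, outages raise social welfare exactly when less than half of the market would otherwise be served. The gain can be a factor of order $N$, the number of SPs, and it cannot be obtained by narrowing the band instead. For arbitrary proprietary bandwidths we find the exact worst-case efficiency under the best $\alpha$. It is $3/4$ for $N\le3$ and $N/(2N-2)$ for $N\ge3$. A regulator who knows only the total proprietary bandwidth $B$ and the open bandwidth $W$ can still secure half of the optimum, by using the outage probability $B/(2B+2W)$.

Our main results allow any concave inverse demand and any convex latencies that vanish at zero load, subject to differentiability. For a fixed $\alpha<1$, the worst-case ratio of optimal to equilibrium welfare, or price of anarchy, is $1+1/\sqrt{1-\alpha}$. A tragedy of the commons in which almost all welfare is lost thus requires an almost perfectly reliable band. If the regulator may add outages to those caused by the incumbent, it can guarantee a fraction $(\sqrt{17}-1)/8$ of what a planner could achieve \emph{without} the added outages. The guarantee rises to $1/2$ if latency is the same function of load in every band. Both constants are best possible.

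These results concern total welfare. Outages do not help in every market, and when they do, consumers can lose while the SPs gain.

\subsection{Related work}

The model and its symmetric linear equilibrium are from \cite{BHNSV}; we refer to the arXiv version. It is shown there that a licensee prefers reliability to bandwidth when the average bandwidth is fixed. It is also observed that with many SPs and unlimited shared bandwidth the SPs prefer $\alpha<1$, although welfare in that limit increases with $\alpha$. We show that welfare behaves differently when spectrum is scarce. Later work on this model reduces the cost of intermittency by pooling bands \cite{MB}. Welfare can decrease with the \emph{amount} of open spectrum under price competition \cite{NZBHV}, and under quantity competition with partially overlapping coverage \cite{MXKB}. We know of no earlier worst-case welfare guarantee for an intermittent open band in this model.

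Efficiency bounds for Cournot competition without intermittency are given in \cite{JT} and, with congestion, in \cite{PS}. From that literature we borrow the step of bounding demand by its tangent at the equilibrium. The observation that market power can offset overuse of a commons is due to Cornes, Mason and Sandler \cite{CMS}.

The idea that degrading a resource can improve an equilibrium appears in selfish routing, through unrefunded taxes \cite{CDR} and modified latency functions \cite{CMP}. Random participation by the players can lower the price of anarchy of a congestion game \cite{MTBK,CSSS}, and uncertainty can restrain risk-averse users of a commons \cite{SS}. Here the SPs are risk neutral, it is the resource that fails, and the instrument is one probability that does not respond to load. Our bounds use the convexity of a firm's profit function, as in Oi's analysis of price instability \cite{Oi}.

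Section~\ref{sec:model} gives the model. Sections~\ref{sec:sym} and~\ref{sec:asym} treat linear markets with symmetric and asymmetric SPs, and Section~\ref{sec:gen} treats general latency and demand. Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{The Model}\label{sec:model}

There are $N\ge1$ SPs. SP $i$ chooses quantities $x_i\ge0$ for its proprietary band and $w_i\ge0$ for the open band. Write $y_i=x_i+w_i$, and let $X$, $w$ and $Y$ be the sums of the $x_i$, $w_i$ and $y_i$. Customers pay the delivered price $P(Y)$ less their expected latency. The latency functions are $\ell_i$ for SP $i$'s band and $\ell_w$ for the open band. Let $C_i(z)=z\ell_i(z)$ and $C_w(z)=z\ell_w(z)$ be the total congestion costs, and let $g_i=C_i'$ and $g_w=C_w'$.

With probability $1-\alpha$ the open band is unavailable and SP $i$ carries all of $y_i$ on its own band. Its revenue is therefore
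\[
R_i=y_iP(Y)-\alpha\big[C_i(x_i)+w_i\ell_w(w)\big]-(1-\alpha)C_i(y_i).
\]
We consider three nested classes of markets.
\begin{itemize}
\item In a \emph{general market}, $P$ is concave and nonincreasing with $P(0)>0$. Each latency is convex, strictly increasing, and zero at zero. All of these functions are continuously differentiable on $[0,\infty)$.
\item The market has a \emph{common technology} if, in addition, $\ell_i(z)=f(z/B_i)$ and $\ell_w(z)=f(z/W)$ for one function $f$ and bandwidths $B_i,W>0$. We then put $B=\sum_iB_i$ and $T=B+W$.
\item The market is \emph{linear} if, in addition, $f(\lambda)=\lambda$ and $P(y)=1-y$. This is the main model of \cite{BHNSV}.
\end{itemize}

\subsection{Equilibrium}

Define SP $i$'s marginal revenue, and its marginal costs in the two states, by
\[
m_i=P(Y)+y_iP'(Y),\qquad \theta_i=g_i(x_i),\qquad \tau_i=g_i(y_i).
\]

\begin{lemma}\label{lem:eq}
In a general market, for each $\alpha\in[0,1]$ the conditions
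\begin{align}
m_i&=\alpha\theta_i+(1-\alpha)\tau_i,\label{E1}\\
\theta_i&\le\ell_w(w)+w_i\ell_w'(w),\quad\text{with equality if }w_i>0,\label{E2}
\end{align}
for $i=1,\dots,N$, have a unique nonnegative solution, and it is continuous in $\alpha$. For $\alpha>0$ this solution is the unique pure Nash equilibrium.
\end{lemma}

At $\alpha=0$, \eqref{E1} describes the equilibrium without the open band, and \eqref{E2} selects a split of $y_i$ that has no effect on payoffs. Uniqueness is stated in \cite{BHNSV} under conditions on the derivatives at zero. Appendix~\ref{app:eq} gives a direct proof without them.

\subsection{Welfare Measures}

Let $U(z)=\int_0^zP$. Consumer surplus is $\CS=U(Y)-YP(Y)\ge0$, and social welfare is
\begin{equation}\label{welfare}
\CS+\sum_iR_i=U(Y)-\alpha\Big[\sum_iC_i(x_i)+C_w(w)\Big]-(1-\alpha)\sum_iC_i(y_i).
\end{equation}
We write $\SW(\alpha)$ for its equilibrium value and $\OPT(\alpha)$ for its maximum over all quantities. A planner is free to leave the open band unused, so $\OPT(\alpha)$ is nondecreasing in $\alpha$. In a linear market $\OPT(1)=T/(2T+4)$.

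For $t\ge0$ let $\Pi_i(t)=\max_{z\ge0}\{tz-C_i(z)\}$, and define $\Pi_w$ in the same way. These functions are convex, and their derivatives are the inverses of $g_i$ and $g_w$.

\begin{lemma}\label{lem:sw}
At the solution of \eqref{E1}--\eqref{E2}, put $\gamma=-P'(Y)$ and
\[
V_i=\alpha\Pi_i(\theta_i)+(1-\alpha)\Pi_i(\tau_i),\qquad \pi_i=V_i+\alpha w_i^2\ell_w'(w).
\]
Then $\SW(\alpha)=\CS+\gamma\sum_iy_i^2+\sum_i\pi_i$.
\end{lemma}

\begin{proof}
Substitute $P(Y)=\gamma y_i+\alpha\theta_i+(1-\alpha)\tau_i$ into $R_i$. This gives $R_i=\gamma y_i^2+V_i+\alpha w_i(\theta_i-\ell_w(w))$, which equals $\gamma y_i^2+\pi_i$ by \eqref{E2}.
\end{proof}

The terms in $y_i^2$ and $w_i^2$ are rents from market power, and they disappear when the SPs are small. The term $V_i$ remains. It is the expectation of a convex function of a marginal cost with mean $m_i$, so for given $m_i$ it grows when outages spread that cost.

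\section{Symmetric Service Providers}\label{sec:sym}

Consider a linear market with $B_i=B/N$ for all $i$, and put
\[
E=B+\frac{2N}{N+1}W,\qquad \eta=\frac{N-1}{N+1},\qquad \xi=\frac{\alpha}{E}+\frac{1-\alpha}{B}.
\]

\begin{theorem}\label{thm:sym}
In a symmetric linear market, $Y=1/(1+1/N+2\xi)$ and
\begin{equation}\label{symSW}
\SW(\alpha)=\frac{\frac12+\frac1N+\xi-\eta(1-B\xi)/E}{(1+\frac1N+2\xi)^2}.
\end{equation}
This function has a unique maximizer $\alpha^*\in[0,1]$, and $\alpha^*<1$ if and only if
\begin{equation}\label{symcond}
2N\big[(N-3)E-(N-1)B\big]>(N+1)E\big[(N+3)E-(N-1)B\big].
\end{equation}
As $N\to\infty$ with $B$ and $W$ fixed,
\[
1-\alpha^*\to\frac{B\max\{0,\,2-B-2W\}}{4(B+W)}.
\]
\end{theorem}

Condition \eqref{symcond} requires at least four SPs. In the limit of many SPs, outages help exactly when $B+2W<2$, which is when a reliable band leads to $Y<1/2$. The table shows this limit for $B=0.01$ and $W=0.2$.
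\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
outage probability $1-\alpha$ & 0 & 0.019 & 0.1 & 1\\\hline
customers served $Y$ & 0.170 & 0.104 & 0.039 & 0.005\\\hline
$\SW(\alpha)/\OPT(1)$ & 0.34 & 0.56 & 0.34 & 0.05\\\hline
\end{tabular}
\end{center}
Closing the band less than 2\% of the time raises welfare by about 65\%. Fewer customers are served, so consumer surplus falls and the gain goes to the SPs.

The next result shows that outages are not simply a way of supplying less spectrum.

\begin{theorem}\label{thm:gap}
Consider a symmetric linear market with fixed $N\ge3$ and $B=W^2$, and let $W\to0$. Then
\[
\max_\alpha\SW(\alpha)=\Big(\frac{N}{2(N-1)}+o(1)\Big)\OPT(1).
\]
If the open band is replaced by an always-available open band of any width in $(0,W]$, equilibrium welfare is at most $4N/(N+1)^2+o(1)$ times the same $\OPT(1)$.
\end{theorem}

In particular, an open band of width $W$ and availability $\alpha$ can produce about $N/8$ times the welfare of a reliable open band of width $\alpha W$. The licensee's preference for reliability over bandwidth, found in \cite{BHNSV}, does not carry over to welfare under open access.

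\section{Asymmetric Providers}\label{sec:asym}

Now let the $B_i$ be arbitrary. Outages weigh most on the small SPs, so they can weaken the competition faced by a large one. Even so, for $N\ge3$ the symmetric market of Theorem~\ref{thm:gap} is a worst case.

\begin{theorem}\label{thm:lin}
Let $\rho_N=3/4$ for $N\le3$ and $\rho_N=N/(2N-2)$ for $N\ge3$. In every linear market with $N$ SPs,
\[
\max_{\alpha\in[0,1]}\SW(\alpha)\ge\rho_N\OPT(1).
\]
For each $N$ the constant $\rho_N$ is best possible.
\end{theorem}

The best $\alpha$ depends on the details of the market. The limiting guarantee of $1/2$ can be had with much less information.

\begin{theorem}\label{thm:rule}
In every linear market, the choice
\[
1-\alpha=\frac{B}{2(B+W)}
\]
gives $\SW(\alpha)\ge\frac12\OPT(1)$.
\end{theorem}

This rule does not use the number of SPs or their relative sizes. It depends only on $B/W$, so by a change of units the same rule works for every inverse demand $a-by$ with $a,b>0$. With symmetric SPs and $N\to\infty$ it gives $\xi=1/T$, so that exactly the efficient number of customers is served.

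\section{Extensions to General Latency and Demand}\label{sec:gen}

\subsection{Fixed Availability}

We first take $\alpha$ as given and compare the equilibrium with a planner who faces the same outages.

\begin{theorem}\label{thm:poa}
In every general market and for every $\alpha\in[0,1)$,
\[
\OPT(\alpha)\le\Big(1+\frac1{\sqrt{1-\alpha}}\Big)\SW(\alpha).
\]
For each such $\alpha$ the factor is best possible, even with linear latencies.
\end{theorem}

The bound is independent of the number of SPs and of the steepness of the latencies. At $\alpha=1$ there is no finite bound, by Theorem~\ref{thm:gap}. At $\alpha=0$ the game is an ordinary Cournot market and the factor is $2$.

\subsection{Added Outages}

Now suppose that the incumbent leaves the band available with probability $\ab$, and that the regulator may choose any $\alpha\le\ab$. The benchmark is $\OPT(\ab)$, so the regulator bears the full cost of the outages it adds.

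Let $q=\min_im_i$. This is the marginal revenue of the SP with the most customers. Call the open band \emph{overloaded} if $g_w(w)>q$, that is, if the marginal social cost of its traffic exceeds $q$. The \emph{stopping rule with floor $\alpha_0$} selects the largest $\alpha\in[\alpha_0,\ab]$ at which the band is not overloaded in equilibrium. If there is none, it selects $\alpha_0$.

\begin{theorem}\label{thm:half}
In every market with a common technology and for every $\ab\in[0,1]$, the stopping rule with floor $0$ gives
\[
\SW(\alpha)\ge\tfrac12\OPT(\ab).
\]
For $\ab=1$, no way of choosing $\alpha$ guarantees a larger constant over this class.
\end{theorem}

The constant is already tight for linear markets, so curvature in demand or latency causes no further loss in the worst case. The constant does change if the bands use different technologies.

\begin{theorem}\label{thm:main}
In every general market and for every $\ab\in[0,1]$, the stopping rule with floor $\min\{\ab,1/2\}$ gives
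\[
\SW(\alpha)\ge\frac{\sqrt{17}-1}{8}\,\OPT(\ab).
\]
For $\ab=1$, no way of choosing $\alpha\in[0,1]$ guarantees a larger constant, even with symmetric SPs, linear demand and linear proprietary latencies.
\end{theorem}

In the worst case the open band has almost no latency up to a hard capacity, and many small SPs fill it until its value is competed away. The best policy is then to close it about half of the time.

\section{Conclusions}\label{sec:conc}

When SPs must fall back on their own spectrum, intermittency limits the overuse of an open band. In the markets studied here, any fixed positive outage probability makes the price of anarchy finite, and a well-chosen one secures a constant fraction of the optimum. We have found the exact constants. It follows that making a crowded open band more reliable can reduce welfare by a large factor, unless access is also restricted or priced. This is not an argument against licensing, which gives higher welfare in linear markets with many symmetric SPs \cite{BHNSV}.

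The guarantees assume that every SP has a proprietary band and must keep serving its customers during an outage. Our impossibility results concern unannounced outages of the whole band. We leave open how much more could be achieved by pre-empting part of the band, or by giving advance notice to some of the SPs.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:eq}}\label{app:eq}

Let $h(w,z)=\ell_w(w)+z\ell_w'(w)$. This is strictly increasing in $w$ and nondecreasing in $z$. Each $g_i$ is continuous and increases strictly from $0$ to $\infty$.

\paragraph{First-order conditions:}
Let $\alpha>0$. The revenue $R_i$ is concave in $(x_i,w_i)$, with
\[
\frac{\partial R_i}{\partial x_i}=m_i-(1-\alpha)\tau_i-\alpha\theta_i,\qquad
\frac{\partial R_i}{\partial w_i}=m_i-(1-\alpha)\tau_i-\alpha h(w,w_i).
\]
So every solution of \eqref{E1}--\eqref{E2} is an equilibrium. For the converse it suffices to show that $x_i>0$ in equilibrium. If $x_i=0$, then $m_i\le(1-\alpha)\tau_i$. The derivative in $w_i$ would be negative if $w_i>0$, so $w_i=0$ and $P(Y)\le0$. Any SP with customers would then have negative revenue. Hence $Y=0$, which contradicts $P(0)>0$.

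\paragraph{Uniqueness:}
We compare two solutions in the manner of \cite{ORS}. Fix $\alpha\in[0,1]$, mark the second solution with hats, and assume $\hat Y\ge Y$. No SP has both $\hat y_i>y_i$ and $\hat x_i>x_i$, since the left side of \eqref{E1} would weakly fall and the right side would strictly rise.

Suppose first that $\hat w\le w$. If $\hat x_i>x_i$, then $\hat y_i\le y_i$, so $\hat w_i<w_i$. This gives the contradiction
\[
g_i(\hat x_i)\le h(\hat w,\hat w_i)\le h(w,w_i)=g_i(x_i).
\]
Hence $\hat x_i\le x_i$ for all $i$, and $\hat Y\ge Y$ forces $\hat x_i=x_i$ and $\hat w=w$. If $w=0$ the solutions coincide. If $w>0$, then $\ell_w'(w)>0$ and \eqref{E2} determines each $w_i$, so again they coincide.

Suppose next that $\hat w>w$. If $\hat y_i>y_i$, then $\hat x_i\le x_i$ and $\hat w_i>w_i$. This gives the contradiction $g_i(\hat x_i)=h(\hat w,\hat w_i)>h(w,w_i)\ge g_i(x_i)$. Hence $\hat Y=Y$, and exchanging the two solutions returns us to the first case.

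\paragraph{Existence and continuity:}
A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure equilibrium \cite{Rosen}. For $\alpha>0$, apply this with $x_i,w_i\in[0,M]$, where $\alpha\ell_w(M)$ and every $\alpha g_i(M)$ exceed $P(0)$. The relevant derivative is negative at the upper bound. That bound is therefore not attained, and by concavity we have an equilibrium of the unrestricted game.

Every solution of \eqref{E1}--\eqref{E2} has $g_i(x_i)\le P(0)$ and $\ell_w(w)\le P(0)$. Solutions thus lie in a compact set that does not depend on $\alpha$. The conditions are preserved under limits, which gives existence at $\alpha=0$ and, with uniqueness, continuity. \qed

\subsection{Proofs of Theorems \ref{thm:sym} and \ref{thm:gap}}

In any linear market, Lemma~\ref{lem:sw} reads
\begin{equation}\label{linSW}
\SW(\alpha)=\frac{Y^2}2+\sum_i\Big[y_i^2+\alpha\frac{x_i^2}{B_i}+(1-\alpha)\frac{y_i^2}{B_i}+\alpha\frac{w_i^2}W\Big].
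\end{equation}
With symmetric SPs the solution is symmetric, by uniqueness. Then \eqref{E2} gives $2X/B=(1+1/N)w/W$, so $X=BY/E$ and $w=(E-B)Y/E$. Condition \eqref{E1} gives the stated $Y$. Substituting into \eqref{linSW},
\[
\frac{\SW(\alpha)}{Y^2}=\frac12+\frac1N+\frac{1-\alpha}B+\alpha\,\frac{B+(1-\eta)(E-B)}{E^2}.
\]
Since $\alpha(E-B)/E=1-B\xi$, this is \eqref{symSW}.

Write \eqref{symSW} as $(a+b\xi)/(\nu+2\xi)^2$, where
\[
a=\frac12+\frac1N-\frac\eta E,\qquad b=1+\frac{\eta B}E,\qquad \nu=1+\frac1N.
\]
Its derivative in $\xi$ has the sign of $b\nu-4a-2b\xi$. As $\alpha$ falls from $1$ to $0$, $\xi$ rises from $1/E$ to $1/B$. The unique maximizer is therefore the point of $[1/E,1/B]$ nearest to $\xi^*=\nu/2-2a/b$. The inequality $\xi^*>1/E$ rearranges to \eqref{symcond}. As $N\to\infty$ we have $E\to B+2W$ and $\xi^*\to(2-W)/(2T)$. The limit of $1-\alpha^*$ follows from $1-\alpha=B(E\xi-1)/(E-B)$. This proves Theorem~\ref{thm:sym}.

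Now fix $N\ge3$ and let $B=W^2\to0$. Then $E\sim2NW/(N+1)$, $b\to1$, $a\sim-\eta/E$ and $\OPT(1)\sim W/4$. With $u=\nu+2\xi$ and $W$ small,
\[
\SW(\alpha)=\frac{bu-(b\nu-2a)}{2u^2}\le\frac{b^2}{8(b\nu-2a)}\sim\frac{E}{16\eta}\sim\frac N{2(N-1)}\cdot\frac W4.
\]
The value $\xi=2\eta/E$ lies in $[1/E,1/B]$ for small $W$ and attains this bound asymptotically.

For an always-available band of width at most $W$, let $\tilde E\le E$ be the corresponding value of $E$. Setting $\xi=1/\tilde E$ in \eqref{symSW} bounds its welfare by
\[
\frac{\tilde E^2+(1-\eta)\tilde E+B}4\le\frac{E^2+(1-\eta)E+B}4\sim\frac{4N}{(N+1)^2}\cdot\frac W4.
\]
This proves Theorem~\ref{thm:gap}. \qed

\subsection{Proof of Theorem \ref{thm:lin}}

Write $\rho=\rho_N$, $L=w/W$ and $y_*=\max_iy_i$, so that $q=1-Y-y_*\ge0$. Since $Z^2/T\ge qZ-Tq^2/4$ for all $Z$,
\[
2\OPT(1)=2\max_Z\{Z-Z^2/2-Z^2/T\}\le(1-q)^2+Tq^2/2.
\]
In a linear market $2V_i=\alpha\theta_ix_i+(1-\alpha)\tau_iy_i$. Hence $2\pi_i=m_iy_i-\alpha w_i(w-w_i)/W$, by \eqref{E1} and \eqref{E2}. Using $m_i=q+y_*-y_i$ and $\sum_iw_i^2\ge w^2/N$ in Lemma~\ref{lem:sw}, we get
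\[
2\SW(\alpha)\ge(Y^2+Yy_*+y_*^2)+J,\qquad J=qY-\alpha(1-1/N)WL^2.
\]
The first term is at least $\frac34(Y+y_*)^2=\frac34(1-q)^2$, and $\rho\le3/4$. It remains to find $\alpha$ with $J\ge\rho Tq^2/2$. Note that $1-1/N\le1/(2\rho)$.

Take the largest $\alpha\in[0,1]$ at which $L\le\rho q$, or $\alpha=0$ if there is none. By continuity, one of two cases holds.

\emph{Case 1: $L\ge\rho q$, with equality unless $\alpha=0$.} If $w_i>0$ then $\theta_i\ge L$, and if $w_i=0$ then $\theta_i=m_i\ge q$. So $x_i=B_i\theta_i/2\ge B_i\rho q/2$ for all $i$, and $Y\ge\rho q(W+B/2)$. Therefore
\[
J\ge\rho q^2(W+B/2)-\rho q^2W/2=\rho Tq^2/2.
\]

\emph{Case 2: $\alpha=1$ and $L<\rho q$.} Here $\theta_i=m_i\ge q$, so $X\ge Bq/2$. Summing \eqref{E2} gives $L\ge Nq/(N+1)$, which forces $N\le2$. The function $qL-(1-1/N)L^2$ is increasing on $[0,\rho q]$, so its value is at least $2Nq^2/(N+1)^2\ge4q^2/9$. Therefore $J\ge Bq^2/2+4Wq^2/9\ge\rho Tq^2/2$.

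\paragraph{Tightness:}
For $N\ge3$ use Theorem~\ref{thm:gap}. For $N\le2$, let $B_1\to\infty$ and let all other bandwidths, including $W$, tend to $0$. For every $\alpha$ we have $x_j\le B_j/2$, $w\le W$ and $0\le1-Y-y_1\le2/B_1$. So $Y\to1/2$ uniformly in $\alpha$. Then $\SW(\alpha)\le U(Y)\to3/8$, while $\OPT(1)\to1/2$. \qed

\subsection{Proof of Theorem \ref{thm:rule}}

Here $2(1-\alpha)=B/T$ and $2\alpha=(B+2W)/T$. Put $b_i=B_i/B$, $\bar y=\sum_ib_iy_i$ and $\bar w=\sum_ib_iw_i$. Averaging \eqref{E1} and \eqref{E2} with weights $b_i$ gives
\[
1-Y-\bar y=\frac{2\alpha X}B+\frac YT,\qquad \frac{2X}B\le\frac{Y-X+\bar w}W.
\]
The second relation is equivalent to $2\alpha X/B\le(Y+\bar w)/T$. Hence
\begin{equation}\label{rule1}
1\le(Y+\bar y)+(2Y+\bar w)/T.
\end{equation}

Let $e_i=b_iY-y_i$, so that $\sum_iy_i^2/b_i=Y^2+\sum_ie_i^2/b_i\ge Y^2+\sum_ie_i^2$. We also have $2\alpha/B_i\ge1/T$ and $2\alpha/W\ge2/T$. So \eqref{linSW} gives $2\SW(\alpha)\ge A_1+A_2/T$, where
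\[
A_1=Y^2+2\sum_iy_i^2,\qquad A_2=Y^2+\sum_i(e_i^2+x_i^2+2w_i^2).
\]
Since $\bar y^2\le\sum_iy_i^2$, we have $(Y+\bar y)^2\le2A_1$. Similarly $\bar w^2\le\sum_iw_i^2$, and
\[
4Y\bar w=4\sum_iw_i(w_i+x_i+e_i)\le\sum_i(6w_i^2+4x_i^2+4e_i^2).
\]
Hence $(2Y+\bar w)^2\le4A_2$. By \eqref{rule1} and the Cauchy--Schwarz inequality,
\[
1\le\big(\sqrt{2A_1}+2\sqrt{A_2}/T\big)^2\le(2+4/T)(A_1+A_2/T).
\]
Thus $\SW(\alpha)\ge T/(4T+8)=\OPT(1)/2$. \qed

\subsection{Two Lemmas for General Markets}

The first lemma removes the demand function from the problem. At the equilibrium for $\alpha$, put
\[
s=\min\{q,\,g_w(w)\}.
\]
Then $0\le s\le m_i$ for all $i$. We will also use
\begin{equation}\label{facts}
\theta_i\le g_w(w),\qquad \Pi_w(s)\le sw.
\end{equation}
The first inequality follows from \eqref{E2}. The second holds because the maximizer in $\Pi_w(s)$ is at most $w$.

\begin{lemma}\label{lem:dual}
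Let $\alpha\le\ab$, and suppose that $\alpha=\ab$ or $s=q$. If $0\le\rho\le2/3$ and
\begin{equation}\label{suff}
\sum_i\pi_i\ge\rho\Big(\sum_i\big[(m_i-s)y_i+\Pi_i(s)\big]+\ab\,\Pi_w(s)\Big),
\end{equation}
then $\SW(\alpha)\ge\rho\OPT(\ab)$.
\end{lemma}

\begin{proof}
We first choose $t\ge s$ with $\ab s+(1-\ab)t=q$. If $s=q$, take $t=q$. Otherwise $s=g_w(w)<q$ and $\alpha=\ab$. Then $\theta_i\le s<m_i$, so $\alpha<1$ by \eqref{E1}, and
\[
t=\frac{q-\alpha s}{1-\alpha}\le\frac{m_i-\alpha\theta_i}{1-\alpha}=\tau_i\quad\text{for all }i.
\]
Since $\Pi_i'\le y_i$ on $[0,\tau_i]$, in both cases we have $\ab\Pi_i(s)+(1-\ab)\Pi_i(t)\le\Pi_i(s)+(q-s)y_i$.

Consider any quantities with total $Z$, evaluated in \eqref{welfare} at availability $\ab$. Use $C(z)\ge sz-\Pi(s)$ for each band when the open band is available, and $C_i(z)\ge tz-\Pi_i(t)$ when it is not. The welfare is then at most
\[
U(Z)-qZ+\sum_i\big[\Pi_i(s)+(q-s)y_i\big]+\ab\,\Pi_w(s).
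\]
Let $y_*=\max_iy_i$, so that $P(Y)-q=\gamma y_*$. The function $U(Z)-qZ$ is nondecreasing on $[0,Y]$. For $Z\ge Y$, concavity of $P$ gives
\[
U(Z)-qZ\le U(Y)-qY+\gamma y_*(Z-Y)-\frac\gamma2(Z-Y)^2\le U(Y)-qY+\frac\gamma2y_*^2.
\]
Finally, $U(Y)-qY=\CS+\gamma\sum_iy_i^2+\sum_i(m_i-q)y_i$. Altogether,
\[
\OPT(\ab)\le\CS+\frac32\gamma\sum_iy_i^2+\sum_i\big[(m_i-s)y_i+\Pi_i(s)\big]+\ab\,\Pi_w(s).
\]
Comparing this with Lemma~\ref{lem:sw} proves the claim.
\end{proof}

By continuity of the equilibrium, the stopping rule with any floor gives $\alpha=\ab$ or $s=q$, so Lemma~\ref{lem:dual} applies to it. The rule also gives $s=g_w(w)$ unless it stops at the floor.

The second lemma concerns a single SP, so we drop the index $i$. Define
\[
r=r(\alpha)=\frac{\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}},\qquad c=\frac{\sqrt{17}-1}8.
\]
These satisfy $r=(1-r)\sqrt{1-\alpha}$, $\alpha r^2=(1-\alpha)(1-2r)$ and $4c^2+c=1$. Also $c<2/5<r(1/2)=\sqrt2-1$.

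\begin{lemma}\label{lem:one}
Let $\ell$ be a latency function as in a general market, let $\alpha\in[0,1]$, and let $0\le x\le y$. Put $\theta=g(x)$, $\tau=g(y)$, $m=\alpha\theta+(1-\alpha)\tau$ and $V=\alpha\Pi(\theta)+(1-\alpha)\Pi(\tau)$. Then:
\begin{enumerate}
\item[(a)] $V\ge r\,my$;
\item[(b)] $V\ge r\,[\Pi(m)+\alpha m(y-x)]$;
\item[(c)] $V\ge c\,[\Pi(m)+m(y-x)]$ if $\alpha=1/2$;
\item[(d)] $V\ge\frac25[\Pi(m)+(m-\theta)(y-x)]$ if $\alpha\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $y=0$ is trivial. Otherwise put $k=y/\tau$ and $\Delta=\tau-\theta$. The ratio $g(z)/z=\ell(z)/z+\ell'(z)$ is nondecreasing, so $\Pi'(t)=g^{-1}(t)\ge kt$ on $[0,\tau]$. It follows that $y-x\le k\Delta$, and that $D(t)=\Pi(t)-kt^2/2$ is nonnegative and nondecreasing on $[0,\tau]$. Hence
\begin{equation}\label{Vlow}
V\ge\frac k2\big[m^2+\alpha(1-\alpha)\Delta^2\big]+(1-\alpha)D(m),
\end{equation}
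where the bracket equals $\alpha\theta^2+(1-\alpha)\tau^2$. By convexity we also have $V\ge\Pi(m)$.

(a) From \eqref{Vlow}, $y=k\tau$ and $\alpha r^2=(1-\alpha)(1-2r)$, we get $V-rmy\ge\frac k2\alpha(\theta-r\tau)^2\ge0$.

(b) The arithmetic-geometric mean inequality in \eqref{Vlow} gives
\[
V\ge\sqrt{\alpha(1-\alpha)}\,mk\Delta\ge\sqrt{1-\alpha}\;\alpha m(y-x).
\]
Multiply this by $1-r$ and add $rV\ge r\Pi(m)$.

(c) From \eqref{Vlow} and $1-c=4c^2$,
\[
V-c\,[\Pi(m)+mk\Delta]\ge\frac k2\Big(2cm-\frac\Delta2\Big)^2+\Big(\frac12-c\Big)D(m)\ge0.
\]

(d) Put $\delta=m-\theta=(1-\alpha)\Delta$. If $\delta=0$, use $V\ge\Pi(m)$. So assume $\delta>0$. If $\alpha\le3/5$, then \eqref{Vlow} and $m\ge\delta$ give
\[
V-\tfrac25\Pi(m)\ge\frac k2\Big[\tfrac35m^2+\alpha(1-\alpha)\Delta^2\Big]\ge\frac{3+2\alpha}{10}\,\delta k\Delta\ge\tfrac25\delta(y-x).
\]
If $\alpha>3/5$, put $u=\Pi'(m)/y$, so that $1-\alpha\le m/\tau\le u\le1$. On $[m,\tau]$ we have $\Pi'(t)\ge y\max\{u,t/\tau\}$. The mean of the nondecreasing function $z\mapsto\max\{u,z\}$ over $[m/\tau,1]$ is at least its mean over $[1-\alpha,1]$. Since $(1-\alpha)(\tau-m)=\alpha\delta$, we obtain
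\[
(1-\alpha)\big[\Pi(\tau)-\Pi(m)\big]\ge\delta y\int_{1-\alpha}^1\max\{u,z\}\,dz=\delta y\Big[\frac{1+u^2}2-(1-\alpha)u\Big].
\]
Convexity also gives $\Pi(m)\le\Pi(\theta)+\delta uy$. Therefore
\begin{align*}
V-\tfrac25\Pi(m)&=\alpha\Pi(\theta)+(1-\alpha)\big[\Pi(\tau)-\Pi(m)\big]-(\alpha-\tfrac35)\Pi(m)\\
&\ge\delta y\Big[\frac{1+u^2}2-\frac{2u}5\Big]\ge\frac{21}{50}\,\delta y\ge\tfrac25\delta(y-x).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:poa}}

We check \eqref{suff} with $\ab=\alpha$ and $\rho=r\le1/2$. By \eqref{facts} and $\pi_i\ge V_i$, it suffices to show that
\[
V_i\ge r\big[(m_i-s)y_i+\Pi_i(s)+\alpha sw_i\big]\quad\text{for each }i.
\]
The right side is convex in $s\in[0,m_i]$, so we need only check the endpoints. These are parts (a) and (b) of Lemma~\ref{lem:one}. Since $1/r=1+1/\sqrt{1-\alpha}$, the bound follows.

\paragraph{Tightness:}
Take a large SP, labeled $0$, and $n$ small SPs, with
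\[
\ell_0(z)=\frac z{2n},\qquad \ell_i(z)=\frac{nz}2\quad(1\le i\le n),\qquad \ell_w(z)=\frac{rz}{(1-r)(1+1/n)}.
\]
Let $\mu=\alpha r+1-\alpha$, $\gamma=\sqrt n$ and $p=\mu+\gamma/n$. Consider the quantities
\[
x_0=\frac p{\gamma+1/n},\quad w_0=0,\qquad x_i=\frac rn,\quad w_i=\frac{1-r}n\quad(1\le i\le n).
\]
Their total is $Y=1+x_0$. Take the concave inverse demand
\[
P(z)=p+\frac{\gamma Y}n\big(1-(z/Y)^n\big),
\]
which has $P(Y)=p$ and $P'(Y)=-\gamma$. Each small SP has $\theta_i=r$, $\tau_i=1$ and $m_i=\mu$, and it satisfies \eqref{E2} with equality. The large SP has $m_0=\theta_0=\tau_0=x_0/n$, which is below $\ell_w(w)=rn/(n+1)$ for large $n$. So these quantities are the equilibrium.

As $n\to\infty$, the terms $\CS$, $\gamma\sum_iy_i^2$, $V_0$ and $\sum_iw_i^2\ell_w'(w)$ in Lemma~\ref{lem:sw} tend to zero. Hence $\SW(\alpha)\to(\alpha r^2+1-\alpha)/2=r\mu$. Serving one unit of customers on the band of SP $0$ shows that $\OPT(\alpha)\ge p-1/(2n)\to\mu$. \qed

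\subsection{Proof of Theorem \ref{thm:half}}

Let $\alpha$ be given by the stopping rule with floor $0$. Put $g(\lambda)=f(\lambda)+\lambda f'(\lambda)$, so that $g_i(z)=g(z/B_i)$ and $g_w(z)=g(z/W)$. Define $\Lambda$ by $g(\Lambda)=s$. Then $w\ge W\Lambda$, with equality unless $\alpha=0$. Also
\[
\sum_i\Pi_i(s)+\Pi_w(s)=T\Lambda\,(s-f(\Lambda)).
\]

We claim that $x_i\ge B_i\Lambda/2$ for all $i$. If $w_i=0$, then $\theta_i=m_i\ge g(\Lambda)$. If $w_i>0$, then $\theta_i\ge f(\Lambda)\ge g(\Lambda/2)$, where the last step is the tangent inequality for $f$ at $\Lambda/2$. This proves the claim, and so
\begin{equation}\label{Ylow}
Y+B\Lambda/2\ge T\Lambda.
\end{equation}

For any $\lambda\ge0$, convexity gives $\lambda f'(\lambda)-f(\lambda)\ge\Lambda f'(\lambda)-f(\Lambda)$ and $\lambda f'(\lambda)\ge g(\lambda)/2$. Hence
\[
2\lambda^2f'(\lambda)=\lambda g(\lambda)+\lambda\big[\lambda f'(\lambda)-f(\lambda)\big]\ge\lambda\big[g(\lambda)-f(\Lambda)\big]+\Lambda g(\lambda)/2.
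\]
The left side is $2\Pi_i(g(\lambda))/B_i$. Apply this at $\lambda=x_i/B_i$ and at $\lambda=y_i/B_i$, with weights $\alpha$ and $1-\alpha$, to get
\[
2V_i\ge(m_i-f(\Lambda))y_i-\alpha(\theta_i-f(\Lambda))w_i+B_i\Lambda m_i/2.
\]
Since $\alpha=0$ or $f(\Lambda)=\ell_w(w)$, the subtracted term equals $\alpha w_i^2\ell_w'(w)=\pi_i-V_i\ge0$. Thus $2\pi_i\ge(m_i-f(\Lambda))y_i+B_i\Lambda m_i/2$. Now sum over $i$, and use $m_i\ge s-f(\Lambda)\ge0$ and \eqref{Ylow}:
\[
2\sum_i\pi_i-\sum_i(m_i-s)y_i\ge(s-f(\Lambda))(Y+B\Lambda/2)\ge\sum_i\Pi_i(s)+\Pi_w(s).
\]
This gives \eqref{suff} with $\rho=1/2$. Tightness follows from Theorem~\ref{thm:gap} by letting $N\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

If $\ab\le1/2$, the rule selects $\alpha=\ab$. Theorem~\ref{thm:poa} then gives the result, because $r(\ab)\ge r(1/2)>c$. Otherwise $\alpha\ge1/2$, and we check \eqref{suff} with $\rho=c$, bounding $\ab\,\Pi_w(s)$ by $\Pi_w(s)$. One of two cases holds.

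\emph{Case 1: $s=g_w(w)$.} By \eqref{E2},
\[
\Pi_w(s)=w(s-\ell_w(w))=\sum_i\big[(s-\theta_i)w_i+w_i^2\ell_w'(w)\big].
\]
By \eqref{facts}, $\theta_i\le s\le m_i$. So $\Pi_i'\ge x_i$ on $[s,m_i]$, and $\Pi_i(s)+(m_i-s)x_i\le\Pi_i(m_i)$. The expression multiplying $\rho$ in \eqref{suff} is therefore at most
\[
\sum_i\big[\Pi_i(m_i)+(m_i-\theta_i)w_i+w_i^2\ell_w'(w)\big].
\]
By Lemma~\ref{lem:one}(d) and $\alpha\ge1/2$, the sum $\sum_i\pi_i$ is at least $2/5>c$ times this.

\emph{Case 2: $\alpha=1/2$.} By \eqref{facts} it suffices to show that $V_i\ge c\,[(m_i-s)y_i+\Pi_i(s)+sw_i]$ for each $i$. The right side is convex in $s\in[0,m_i]$. The endpoints are covered by parts (a) and (c) of Lemma~\ref{lem:one}.

\paragraph{Tightness:}
Let $v=4c$. For a large integer $d$, take $N=d^2$ and
\[
P(z)=1-z/d,\qquad \ell_i(z)=Nz/2,\qquad \ell_w(z)=(z/v)^d.
\]
Fix any $\alpha\in[0,1]$. The equilibrium is symmetric, so $\theta_i=X$, $\tau_i=Y$ and $X\le m_i\le1$. By \eqref{E2}, $\ell_w(w)\le1$, so $w\le v$ and $Y\le1+v$. Since $\Pi_i(t)=t^2/(2N)$,
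\[
\sum_iV_i=\frac{\alpha X^2+(1-\alpha)Y^2}2=\frac{m_1^2+\alpha(1-\alpha)w^2}2\le\frac{1+v^2/4}2.
\]
The other terms in Lemma~\ref{lem:sw} satisfy
\[
\CS+\gamma\sum_iy_i^2\le\frac{3(1+v)^2}{2d},\qquad \sum_iw_i^2\ell_w'(w)=\frac{d\,w\,\ell_w(w)}N\le\frac vd.
\]
These bounds do not depend on $\alpha$.

With a reliable band, a planner can take $x_i=1/N$ and $w=v'$ for any fixed $v'<v$. The resulting welfare tends to $1/2+v'$ as $d\to\infty$. Therefore
\[
\limsup_{d\to\infty}\frac{\max_\alpha\SW(\alpha)}{\OPT(1)}\le\frac{1+v^2/4}{1+2v}=\frac{1+4c^2}{1+8c}=c,
\]
where the last step uses $4c^2+c=1$. \qed

\end{document}
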